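\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\C}{\mathcal{C}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\Ord}{\mathcal{O}}
\newcommand*{\U}{\mathcal{U}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\Hom}{\operatorname{Hom}}
\newcommand*{\pr}{\operatorname{pr}}
\newcommand*{\Set}{\mathsf{Set}}
\newcommand*{\CompHaus}{\mathsf{CompHaus}}
\newcommand*{\Cont}{\mathsf{Cont}}
\newcommand*{\Am}{\mathsf{Amalg}}
\newcommand*{\IndAm}{\mathsf{IndecAmalg}}
\newcommand*{\Gen}{\mathsf{Gen}}
\newcommand*{\sh}[1]{\underline{#1}}
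\newenvironment{conditions}{\begin{enumerate}[label=\textup{\arabic*)}]}{\end{enumerate}}
\newenvironment{parts}{\begin{enumerate}[label=\textup{\alph*)}]}{\end{enumerate}}

\title{Condensed mathematics with connected test spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condensed sets are the sheaves for the coherent topology on compact Hausdorff spaces, or equivalently on totally disconnected ones. We ask what happens if the test spaces are required to be connected instead. Working with continua of weight at most a fixed infinite cardinal, we consider the full subcategories that have every continuum as an image of an object, and in which finite effective epimorphic families are jointly surjective. We determine which of these are precoherent, show that there is a largest precoherent one, and prove that all the precoherent ones have the same topos of sheaves. This topos is pre-cohesive and replete and has enough points, but it is not coherent. In it the pseudo-arc is simply connected, whereas every group of cardinality at most $2^{\aleph_0}$ is a quotient of the fundamental group of the unit interval. For every arc-like continuum, we identify the fundamental group with a group of words in the order arcs of its hyperspace.
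\end{abstract}

\maketitle

\section{Introduction}

Condensed mathematics~\cite{condensed} studies a space through the maps it receives from compact Hausdorff spaces, and totally disconnected test spaces suffice. As a result, condensed sets have no set of connected components left adjoint to the constant sheaf functor: that functor does not preserve the product $\{0,1\}^{\mathbb N}$. This sets them apart from the cohesive toposes of Lawvere~\cite{lawvere}, a contrast discussed for instance in~\cite{corfield}. It is then tempting to use \emph{continua}, that is, nonempty connected compact Hausdorff spaces, as test spaces. The difficulty is that fibre products of continua are usually disconnected.

Asgeirsson, Brasca, Kuhn, Nuccio and Topaz~\cite{ABKNT} showed that neither pullbacks nor coproducts are needed to define the coherent topology. It is enough that the category be \emph{precoherent}, and in the same way the regular topology exists on any \emph{preregular} category. They also proved that a full subcategory of a precoherent category has the same sheaves, provided that it has the same finite effective epimorphic families and that its objects cover all the others~\cite[Proposition~6.15]{ABKNT}. This suggests a precise question.
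\begin{quote}
\emph{Is there a precoherent category of continua, with the expected effective epimorphic families, whose objects cover all continua? If so, do its sheaves depend on the choice, and do they have the expected cohomology?}
\end{quote}
We show that such categories exist and that their sheaves do not depend on the choice. The cohomology is not the expected one, already for the unit interval in degree one, and we compute the fundamental group responsible for this.

The paper is arranged as follows. In~\S\ref{sec:prelim} we collect what we need about continua. The main results taken from the literature are listed in Theorem~\ref{thm:cited}. In~\S\ref{sec:amalg} we study the surjections of continua that can be pulled back, and prove a form of the mountain climbing theorem in Proposition~\ref{prop:climb}. In~\S\ref{sec:topologies} we classify the preregular and precoherent categories in question (Theorem~\ref{thm:classification}) and compare their sheaves (Theorem~\ref{thm:comparison}). The general properties of the resulting topos are established in~\S\ref{sec:sheaves}, and fundamental groups are computed in~\S\ref{sec:pi1}.

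To state the results, fix an infinite cardinal $\lambda$. All continua are assumed to have weight at most $\lambda$, so that $\lambda=\aleph_0$ gives the metrizable ones. Three categories are involved, all of them full in $\CompHaus$:
\begin{itemize}
\item $\Cont$: all continua.
\item $\Am$: the \emph{amalgamating} continua. These are the continua $Y$ such that, for every surjection of continua $Z\to Y$ and every map of continua $K\to Y$, some component of $K\times_YZ$ maps onto $K$. The interval is amalgamating and the circle is not.
\item $\IndAm$: the amalgamating continua that are \emph{indecomposable}, meaning that they are not the union of two proper subcontinua. Examples are the pseudo-arc and Knaster's buckethandle.
\end{itemize}
Call a full subcategory $\C\subseteq\Cont$ \emph{adequate} if its finite effective epimorphic families are jointly surjective and every continuum is a continuous image of an object of $\C$.

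\begin{theorem_no}
The three categories above are adequate. An adequate category is preregular if and only if it is contained in $\Am$, and precoherent if and only if it is contained in $\IndAm$. All the resulting regular and coherent sites define the same topos $\E$. This topos contains $\Cont$ as a full subcategory, is pre-cohesive and replete, and has enough points. It is not a coherent topos.
\end{theorem_no}

For a continuum $X$, the locally constant objects of $\E$ over $X$ are classified by a discrete group $\pi_1^{\E}(X)$. To describe it, recall that an \emph{order arc} is a maximal chain of subcontinua between two given subcontinua of $X$. Order arcs can be concatenated, so they are the morphisms of a category. Inverting them gives a connected groupoid, whose vertex group we denote by $G(X)$. The next statement combines Theorems~\ref{thm:pi1} and~\ref{thm:consequences}.

\begin{theorem_no}
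For every continuum $X$ there is a surjection $\pi_1^{\E}(X)\to G(X)$. It is an isomorphism if $X$ is arc-like, that is, the inverse limit of a sequence of intervals. Moreover:
\begin{itemize}
\item If $X$ has a decomposable subcontinuum, then $H^1_{\E}(X,\Lambda)\neq0$ for every nonzero abelian group $\Lambda$.
\item The pseudo-arc is the only arc-like continuum with more than one point for which $\pi_1^{\E}$ is trivial.
\item The quotients of $\pi_1^{\E}([0,1])$ are exactly the groups of cardinality at most $2^{\aleph_0}$.
\end{itemize}
\end{theorem_no}

In condensed sets, the integral cohomology of a compact Hausdorff space is its usual sheaf cohomology, by a theorem of Dyckhoff (see~\cite[Theorem~3.2]{condensed}). The two theorems show that this fails for the regular or coherent topology of \emph{every} adequate category of continua. We do not compute cohomology in degrees above one, and the results of this paper have not been formalized.

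The closest earlier work comes from two directions. In continuum theory, the amalgamation of surjections was studied by Krasinkiewicz~\cite{kras} and Bankston~\cite{bank-map,bank-amalg}. Bankston's co-existentially closed continua~\cite{bank-hier} play for us the role that Stonean spaces play for condensed sets. In topos theory, connected test spaces appear in Lawvere's topos of sheaves on the endomorphisms of the interval, discussed in~\cite{toptopos}, and in Menni's piecewise linear topos~\cite{menni}. We know of no earlier work on the topos $\E$ or on the coherent topology of a category of continua.

\section{Preliminaries}\label{sec:prelim}

\subsection{Continua and size}
A \emph{large continuum} is a nonempty connected compact Hausdorff space. A \emph{continuum} is a large continuum of weight at most $\lambda$, or equivalently one that embeds in $[0,1]^\lambda$. The category $\Cont$ is essentially small and is closed under finite products and inverse limits of sequences. Maps are continuous, and fibre products of spaces are always formed in $\CompHaus$. We write $*$ for the one-point space.

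A continuum is \emph{hereditarily indecomposable} if all its subcontinua are indecomposable. Equivalently, any two subcontinua that meet are nested. A continuum is \emph{arc-like} if it is the inverse limit of a sequence of compact intervals, possibly degenerate. A closed subset of an inverse limit is the inverse limit of its projections. Hence subcontinua of arc-like continua are arc-like, and the projections to the intervals can be taken to be surjective. By Bing's theorem~\cite{bing}, the pseudo-arc is the only hereditarily indecomposable arc-like continuum with more than one point.

We use the following standard facts (see~\cite{engelking,nadler}), none of which requires metrizability.
\begin{enumerate}[label=\textup{C-\arabic*)}]
\item\label{C:clopen} In a compact Hausdorff space, each component is the intersection of the clopen sets containing it. If no component meets both of two given closed sets, then a clopen set separates them.
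\item\label{C:limit} A cofiltered limit of large continua is a large continuum. If the transition maps are surjective, so are the projections.
\item\label{C:bump} If $K\subsetneq L$ are continua, then some continuum lies strictly between them.
\item\label{C:indec} An indecomposable continuum is not a finite union of proper subcontinua.
\item\label{C:hyper} For a compact Hausdorff space $T$, the set $C(T)$ of nonempty closed connected subsets is compact Hausdorff in the Vietoris topology. Inclusion is a closed relation on it, and a map $f\colon T\to T'$ induces a continuous map $f_*\colon C(T)\to C(T')$.
\end{enumerate}

\subsection{Order arcs}
\begin{definition}
Let $A\subseteq B$ be subcontinua of a continuum $X$. An \emph{order arc} from $A$ to $B$ is a maximal chain in the poset $[A,B]=\{K\in C(X): A\subseteq K\subseteq B\}$.
\end{definition}

By Zorn's lemma, every chain in $[A,B]$ extends to an order arc. The next lemma is classical for metrizable continua~\cite{kelley}.

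\begin{lemma}\label{lem:orderarc}
Order arcs are compact. A chain $\gamma\subseteq[A,B]$ containing $A$ and $B$ is an order arc if and only if it is connected. In particular, a map of continua sends order arcs to order arcs.
\end{lemma}
\begin{proof}
By~\ref{C:hyper}, the closure of a chain in $[A,B]$ is a chain in $[A,B]$, so order arcs are compact. For the same reason a nonempty compact chain has a least and a greatest element.

Suppose that an order arc $\gamma$ is the disjoint union of nonempty closed sets $\gamma_0$ and $\gamma_1$, with $B\in\gamma_1$. Let $K$ be the greatest element of $\gamma_0$, and let $L$ be the least element of $\gamma_1$ containing $K$. No member of $\gamma$ lies strictly between $K$ and $L$, which contradicts maximality by~\ref{C:bump}.

Conversely, let $\gamma$ be connected and let $M\in[A,B]$ be comparable with all its members. The nonempty closed sets $\{K\in\gamma:K\subseteq M\}$ and $\{K\in\gamma:K\supseteq M\}$ cover $\gamma$. They therefore meet, and $M\in\gamma$.
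\end{proof}

\begin{definition}
The category $\Ord(X)$ has the subcontinua of $X$ as objects and the order arcs from $A$ to $B$ as morphisms $A\to B$. Composition is the union of chains.
\end{definition}

If $X$ is hereditarily indecomposable, then $[A,B]$ is itself a chain, so it is the only order arc from $A$ to $B$. This gives the following fact, due to Cook~\cite{cook}.

\begin{lemma}\label{lem:cook}
Let $g\colon Z\to Y$ be a surjection of continua with $Y$ hereditarily indecomposable. Then every subcontinuum $K\subseteq Y$ is the image of a subcontinuum of $Z$.
\end{lemma}
\begin{proof}
Choose $z\in g^{-1}(K)$. Any order arc from $\{z\}$ to $Z$ has image $[\{g(z)\},Y]$, which contains $K$.
\end{proof}

\subsection{Generic continua}
Let $\U$ be an ultrafilter on a discrete set $I$. The \emph{ultracopower} $X_\U$ of a continuum $X$ is the fibre of $\beta(X\times I)\to\beta I$ over $\U$. It is a large continuum, it is functorial in $X$, and there is a natural surjection $\varepsilon_X\colon X_\U\to X$ (see~\cite{bank-hier}). Since $*_\U=*$, a point $x\in X$ determines a point $x_\U\in X_\U$ above it, naturally in $X$.

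\begin{definition}\label{def:generic}
A continuum $Y$ is \emph{co-existentially closed} if, for every surjection $g\colon Z\to Y$ from a large continuum, there are an ultrafilter $\U$ and a surjection $s\colon Y_\U\to Z$ with $g\circ s=\varepsilon_Y$. We call a continuum \emph{generic} if it is co-existentially closed or a point, and write $\Gen\subseteq\Cont$ for the full subcategory of generic continua.
\end{definition}

We never use the surjectivity of $s$, and a map $s$ with $g\circ s=\varepsilon_Y$ also exists when $Y$ is a point.

\begin{theorem}\label{thm:cited}
\leavevmode
\begin{parts}
\item \textup{(Bankston~\cite{bank-hier})} Every continuum is a continuous image of a generic continuum, again of weight at most $\lambda$.
\item \textup{(Bankston~\cite{bank-cls})} Generic continua are hereditarily indecomposable.
\item\label{cited:wc} \textup{(Hart--van Mill--Pol~\cite[Theorem~4.4]{HMP}, after Ma\'ckowiak--Tymchatyn~\cite{MT})} Every continuum $X$ receives a map from a hereditarily indecomposable continuum $H$, again of weight at most $\lambda$, such that every subcontinuum of $X$ is the image of a subcontinuum of $H$.
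\end{parts}
\end{theorem}

Eagle, Goldbring and Vignati~\cite{EGV} proved that the pseudo-arc is generic. This gives a concrete example, although our proofs do not depend on it.

\section{Amalgamation}\label{sec:amalg}

\subsection{Covers}
\begin{definition}
A map $g\colon Z\to X$ in $\Cont$ is a \emph{cover} if, for every map $K\to X$ in $\Cont$, there is a surjection of continua $K'\to K$ such that $K'\to X$ factors through $g$. Equivalently, some component of $K\times_XZ$ maps onto $K$. A continuum $Y$ is \emph{amalgamating} if every surjection of continua $Z\to Y$ is a cover.
\end{definition}

Covers are surjective and stable under composition, and if $g\circ g'$ is a cover then so is $g$. The surjection $[0,1]\to S^1$ that identifies the endpoints is not a cover. Indeed, a short arc centred at the image of the endpoints is not the image of a subcontinuum.

\begin{proposition}\label{prop:generic-amalg}
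Generic continua are amalgamating.
\end{proposition}
\begin{proof}
Let $g\colon Z\to Y$ be a surjection onto a generic continuum, choose $\U$ and $s$ as in Definition~\ref{def:generic}, and let $f\colon K\to Y$ be any map of continua. The image of $(\varepsilon_K,s\circ f_\U)\colon K_\U\to K\times_YZ$ is a continuum that maps onto $K$.
\end{proof}

\begin{proposition}\label{prop:generic-cover}
Every continuum $X$ has a cover $V\to X$ with $V$ generic.
\end{proposition}
\begin{proof}
Choose $H\to X\times[0,1]^\lambda$ as in Theorem~\ref{thm:cited}\,\ref{cited:wc}, and a surjection $V\to H$ with $V$ generic. By Lemma~\ref{lem:cook}, every subcontinuum of $X\times[0,1]^\lambda$ is the image of a subcontinuum of $V$. Every continuum over $X$ embeds in $X\times[0,1]^\lambda$ over $X$, so $V\to X$ is a cover.
\end{proof}

We call such a map a \emph{generic cover}.

\subsection{Arc-like continua}
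\begin{proposition}\label{prop:climb}
Let $f\colon W\to A$ and $f'\colon W'\to A$ be surjections of continua, with $A$ arc-like. Exactly one component of $W\times_AW'$ maps onto $A$, and this component maps onto $W$.
\end{proposition}

We denote this component by $D(W,W')$. It contains every subcontinuum of $W\times_AW'$ that maps onto $A$.

\begin{proof}
Put $P=W\times_AW'$, and suppose first that $A=[a,b]$. Choose points $(w_0,w_0')$ and $(w_1,w_1')$ of $P$ above $a$ and $b$ respectively, and let $O$ be a clopen subset of $P$ containing $(w_0,w_0')$. By Tietze's theorem there is a map $\psi\colon W\times W'\to\mathbb R$ equal to $1$ on $O$ and to $-1$ on $P\setminus O$. The complex-valued function
\[
h(w,w')=f(w)-f'(w')+i\,\psi(w,w')
\]
has no zero. Its real part is nonnegative on $R$ and nonpositive on $L$, where
\[
R=(W\times\{w_0'\})\cup(\{w_1\}\times W'),\qquad L=(\{w_0\}\times W')\cup(W\times\{w_1'\}).
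\]
Both $R$ and $L$ are connected and contain the two chosen points.

We claim that $h$ has a continuous argument. For $w$ near a given point $v$, the quotient $h(w,-)/h(v,-)$ is uniformly close to $1$. So the set of $w$ for which $h(w,-)$ has a continuous argument is clopen. It contains $w_0$, hence it is all of $W$. Let $\vartheta(w,-)$ be the continuous argument of $h(w,-)$ normalized by $\vartheta(w,w_0')\in[-\pi/2,\pi/2]$. For $w$ near $v$, the difference $\vartheta(w,-)-\vartheta(v,-)$ is the principal argument of the above quotient. Thus $\vartheta$ is continuous on $W\times W'$.

Since $\vartheta(w_0,w_0')=\pi/2$, connectedness gives
\[
\vartheta(R)\subseteq[-\pi/2,\pi/2],\qquad \vartheta(L)\subseteq[\pi/2,3\pi/2].
\]
Every point where $\vartheta=\pi/2$ belongs to $O$. In particular $(w_1,w_1')\in O$. Moreover $\vartheta(w,w_0')\leq\pi/2\leq\vartheta(w,w_1')$ for every $w$, so $O$ meets $\{w\}\times W'$. By~\ref{C:clopen} and compactness, the component of $(w_0,w_0')$ contains $(w_1,w_1')$ and maps onto $W$. As the two points were arbitrary, this component contains all points above $a$ and $b$. No other component can therefore map onto $A$.

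In general, write $A=\varprojlim A_n$ with surjective projections to intervals $A_n$. Then $P$ is the decreasing intersection of the spaces $W\times_{A_n}W'$. Let $D_n$ be the component of the $n$th space that was just constructed. Since $D_{n+1}$ maps onto $A_n$, it is contained in $D_n$. Hence $D=\bigcap_nD_n$ is a subcontinuum of $P$ mapping onto $W$. Any subcontinuum of $P$ mapping onto $A$ lies in every $D_n$, hence in $D$. So $D$ is a component, and it is the only one that maps onto $A$.
\end{proof}

\begin{proposition}\label{prop:arclike-amalg}
Arc-like continua are amalgamating.
\end{proposition}
\begin{proof}
Let $g\colon Z\to Y$ be a surjection onto an arc-like continuum, and let $K\to Y$ have image $A$. By Proposition~\ref{prop:climb}, it suffices to find a subcontinuum of $Z$ with image $A$. Write $Y=\varprojlim Y_n$ with surjective projections $\rho_n$ to intervals, and put $g_n=\rho_n\circ g$.

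Fix $n$ and write $\rho_n(A)=[c,d]$. Some component $Z_n$ of $g_n^{-1}([c,d])$ meets both $g_n^{-1}(c)$ and $g_n^{-1}(d)$. Otherwise~\ref{C:clopen} would split $g_n^{-1}([c,d])$ into disjoint closed sets $Q_0\supseteq g_n^{-1}(c)$ and $Q_1\supseteq g_n^{-1}(d)$, and the sets $\{g_n\leq c\}\cup Q_0$ and $\{g_n\geq d\}\cup Q_1$ would disconnect $Z$.

We now have $g_n(Z_m)=\rho_n(A)$ for all $m\geq n$. A cluster point $Z'$ of the sequence $(Z_m)$ in $C(Z)$ thus satisfies $g_n(Z')=\rho_n(A)$ for every $n$, and so $g(Z')=A$.
\end{proof}

\begin{remark}
Amalgamating continua are a one-sided variant of Bankston's \emph{base} continua~\cite{bank-amalg}, in whose definition all four maps of the square are surjective. The proof of Proposition~\ref{prop:generic-amalg} is the usual argument for amalgamation over an existentially closed structure, given for continua in~\cite{bank-map}. Amalgamation over the arc is due to Krasinkiewicz~\cite{kras}, and~\cite{bank-amalg} covers arc-like continua. The lifting of subcontinua in Proposition~\ref{prop:arclike-amalg} goes back to Read~\cite{read}. We have included proofs because we need arbitrary maps $K\to Y$, and because~\S\ref{sec:pi1} depends on the uniqueness of $D(W,W')$.
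\end{remark}

\section{Grothendieck topologies on continua}\label{sec:topologies}

\subsection{Effective epimorphisms}
We follow the terminology of~\cite[\S\S4--5]{ABKNT}. A family $(g_i\colon Z_i\to Y)$ in a category is \emph{effective epimorphic} if every family $(e_i\colon Z_i\to T)$ such that $g_ia=g_jb$ always implies $e_ia=e_jb$ is of the form $(d\circ g_i)$ for a unique $d\colon Y\to T$. A category is \emph{precoherent} if, for every finite effective epimorphic family $(g_i\colon Z_i\to Y)$ and every morphism $K\to Y$, there is a finite effective epimorphic family $(W_j\to K)$ such that each $W_j\to Y$ factors through some $g_i$. It is \emph{preregular} if the same condition holds with both families required to have exactly one member.

In a precoherent category, the covering sieves of the \emph{coherent topology} are those containing a finite effective epimorphic family. In a preregular category, the covering sieves of the \emph{regular topology} are those containing an effective epimorphism \cite[Proposition~6.10 and Lemma~6.2]{ABKNT}.

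\begin{lemma}\label{lem:effective}
Let $\C$ be a full subcategory of $\Cont$. Every finite jointly surjective family in $\C$ is effective epimorphic. The converse holds if some object of $\C$ contains a copy of $[0,1]$.
\end{lemma}
\begin{proof}
We argue as in~\cite[Lemmas~4.10 and~4.11]{ABKNT}. Let $(g_i\colon Z_i\to Y)$ be finite and jointly surjective, and let $(e_i)$ be as above. Taking $a$ and $b$ constant shows that $(e_i)$ descends to a unique function on $Y$. This function is continuous because $\coprod_iZ_i\to Y$ is a quotient map.

If a finite family is not jointly surjective, Urysohn's lemma gives a nonzero map $Y\to[0,1]$ vanishing on all the images. When $[0,1]$ embeds in an object of $\C$, this map and the zero map violate the uniqueness of $d$.
\end{proof}

\begin{definition}\label{def:adequate}
A full subcategory $\C\subseteq\Cont$ is \emph{adequate} if it satisfies the following conditions:
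\begin{conditions}
\item Every finite effective epimorphic family in $\C$ is jointly surjective.
\item\label{ad:image} Every continuum is a continuous image of an object of $\C$.
\end{conditions}
\end{definition}

By Lemma~\ref{lem:effective}, these are the two conditions on a functor in~\cite[Proposition~6.15]{ABKNT}, applied to the inclusion $\C\to\Cont$. That proposition itself does not apply, since $\Cont$ turns out not to be precoherent.

\subsection{Preregular and precoherent categories}
\begin{theorem}\label{thm:classification}
The categories $\Cont$, $\Am$ and $\IndAm$ are adequate. For any adequate category $\C$, the following hold:
\begin{parts}
\item\label{cl:reg} $\C$ is preregular if and only if all its objects are amalgamating.
\item\label{cl:coh} $\C$ is precoherent if and only if all its objects are amalgamating and indecomposable.
\end{parts}
\end{theorem}
\begin{proof}
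By Theorem~\ref{thm:cited} and Proposition~\ref{prop:generic-amalg}, the three categories contain $\Gen$ and therefore satisfy condition~\ref{ad:image}. Knaster's buckethandle is an indecomposable arc-like continuum containing arcs~\cite{nadler}. It belongs to all three categories by Proposition~\ref{prop:arclike-amalg}, so they are adequate by Lemma~\ref{lem:effective}.

Suppose that all objects of $\C$ are amalgamating. Let $g\colon Z\to Y$ be an effective epimorphism in $\C$ and let $K\to Y$ be a morphism in $\C$. Then $g$ is surjective, hence a cover, so there is a surjection $K'\to K$ such that $K'\to Y$ factors through $g$. By condition~\ref{ad:image} we may take $K'$ in $\C$, and Lemma~\ref{lem:effective} shows that $\C$ is preregular. If the objects are also indecomposable, then every finite effective epimorphic family contains a surjection by~\ref{C:indec}. The same argument then shows that $\C$ is precoherent.

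Conversely, suppose that $\C$ is precoherent and let $Y\in\C$. Consider a finite jointly surjective family $(Z_i\to Y)$ and a map $K\to Y$, both in $\Cont$. Choose surjections $Z_i'\to Z_i$ and $K'\to V\to K$, with $Z_i'$ and $K'$ in $\C$ and $V$ generic. Precoherence yields a finite jointly surjective family $(W_j\to K')$ such that each $W_j\to Y$ factors through some $Z_i'$. As $V$ is indecomposable, some $W_j$ maps onto $V$. We have thus found a single continuum that maps onto $K$ and whose map to $Y$ factors through a single $Z_i$.

For a family with one member, this says that $Y$ is amalgamating. The argument in that case only uses preregularity, which completes the proof of~\ref{cl:reg}. For $K=Y$ and a family of two subcontinua with union $Y$, it says that one of the two is $Y$. This completes the proof of~\ref{cl:coh}.
\end{proof}

\begin{remark}
Thus $\Cont$ is neither preregular nor precoherent, $\Am$ is preregular but not precoherent, and $\IndAm$ is the largest adequate precoherent category. The obstruction for decomposable continua is of the same kind as Isbell's observation, reported in~\cite{toptopos}, that the two halves of the interval do not cover it in Lawvere's topos.
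\end{remark}

\subsection{Comparison of the sites}
\begin{proposition}\label{prop:topology}
The sieves that contain a cover form a Grothendieck topology on $\Cont$.
\end{proposition}
\begin{proof}
Identities are covers and covers compose, so only stability under pullback needs an argument. Let $g\colon Z\to X$ be a cover and let $K\to X$ be a map. Choose a generic cover $V\to K$ and a surjection $V'\to V$ such that $V'\to X$ factors through $g$. By Proposition~\ref{prop:generic-amalg}, the composite $V'\to K$ is a cover.
\end{proof}

\begin{definition}
We denote by $\E$ the topos of sheaves on $\Cont$ for the topology of Proposition~\ref{prop:topology}.
\end{definition}

\begin{theorem}\label{thm:comparison}
Restriction is an equivalence from $\E$ to each of the following categories:
\begin{parts}
\item the sheaves for the regular topology on any adequate preregular category;
\item the sheaves for the coherent topology on any adequate precoherent category;
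\item the sheaves on $\Gen$, where a sieve is covering if it contains a surjection.
\end{parts}
\end{theorem}
\begin{proof}
Let $\C$ be the site in question. In each case its objects are amalgamating and every continuum is an image of one of them. Its covering sieves are those containing a surjection; in the second case this follows from Theorem~\ref{thm:classification} and~\ref{C:indec}.

Every continuum $X$ has a cover by an object of $\C$: take a generic cover $V\to X$, and then an object of $\C$ mapping onto $V$. By the comparison lemma~\cite[Theorem~C2.2.3]{elephant}, restriction identifies $\E$ with the sheaves on $\C$ for the induced topology. In that topology a sieve is covering when the sieve it generates in $\Cont$ contains a cover. Since the objects of $\C$ are amalgamating, this happens exactly when the original sieve contains a surjection.
\end{proof}

\section{Sheaves}\label{sec:sheaves}

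\subsection{Cohesion}
For a topological space $T$, let $\sh T$ be the presheaf $\Hom(-,T)$ on $\Cont$.

\begin{proposition}\label{prop:spaces}
The presheaf $\sh T$ is a sheaf. The functor $T\mapsto\sh T$ is fully faithful on the spaces whose topology is final for the maps from continua, such as continua and CW complexes.
\end{proposition}
\begin{proof}
Let $S$ be a covering sieve on $X$ and let $(e_u)_{u\in S}$ be a compatible family of maps to $T$. The sieve contains a surjection $g$, hence every point $x\colon *\to X$. By compatibility, $e(x)=e_x$ defines the unique function on $X$ with $e\circ u=e_u$ for all $u\in S$. It is continuous because $g$ is a quotient map.

Similarly, evaluation at points identifies the morphisms $\sh T\to\sh{T'}$ with the functions $T\to T'$ that are continuous after composition with every map from a continuum.
\end{proof}

The functor $T\mapsto\sh T$ preserves limits, and $\sh T$ is the coproduct of the sheaves attached to the components of $T$. The next proposition says that $\E$ is \emph{pre-cohesive} in the sense of~\cite{menni}. Once the site is available, it is an instance of Johnstone's criterion~\cite{punctual}.

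\begin{proposition}\label{prop:cohesion}
The global sections functor $\Gamma\colon\E\to\Set$ is part of a string of adjoints $\pi_0\dashv\Delta\dashv\Gamma\dashv\nabla$. The functors $\Delta$ and $\nabla$ are fully faithful, $\pi_0$ preserves finite products, and $\Gamma F\to\pi_0F$ is surjective for every $F$.
\end{proposition}
\begin{proof}
We have $\Gamma F=F(*)$. On presheaves, the left and right adjoints of evaluation at $*$ are fully faithful. They send a set $S$ to $\sh S$, where $S$ has the discrete and the indiscrete topology respectively. Both land in $\E$ by Proposition~\ref{prop:spaces}. In particular $\Delta S$ is a constant presheaf, so $\Delta$ has the left adjoint $\pi_0F=\operatorname{colim}F$. The category $\Cont^{\mathrm{op}}$ has finite coproducts and is therefore sifted, so $\pi_0$ preserves finite products. The last assertion holds because every continuum has a point.
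\end{proof}

\subsection{Exactness}
Recall from~\cite{BS} that a topos is \emph{replete} if, for every tower of epimorphisms $\cdots\to F_1\to F_0$, the map $\varprojlim F_n\to F_0$ is an epimorphism.

\begin{proposition}
The topos $\E$ is replete.
\end{proposition}
\begin{proof}
Take a section of $F_0$ over a continuum $X$, and let $\sigma_0$ be its restriction to a generic cover $Y_0\to X$. Inductively choose surjections $Y_{n+1}\to Y_n$ and sections $\sigma_{n+1}\in F_{n+1}(Y_{n+1})$ lifting the restriction of $\sigma_n$. These give a section of $\varprojlim F_n$ over the continuum $Y=\varprojlim Y_n$. The map $Y\to Y_0$ is surjective, hence a cover by Proposition~\ref{prop:generic-amalg}.
\end{proof}

\begin{proposition}
The topos $\E$ is not generated by quasi-separated objects. In particular it is not coherent.
\end{proposition}
\begin{proof}
Recall that $F$ is quasi-separated if fibre products of quasi-compact objects over $F$ are quasi-compact, and that a coherent topos is generated by such objects~\cite[Expos\'e~VI]{SGA4}. Representable sheaves are quasi-compact, since every covering sieve contains a single cover.

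Let $F$ be quasi-separated and let $\sigma\colon\sh Y\to F$ be a morphism, with $Y$ a continuum. We claim that $\sigma$ is constant on points. Suppose that $\sigma(y_0)\neq\sigma(y_1)$. Let $N\subseteq[0,1]$ be the Cantor set, and consider the continuum
\[
Z=(Y\times N)\cup(\{y_0\}\times[0,1]).
\]
Let $P$ be the fibre of $\sh Z\to\sh Y\to F$ over the point $\sigma(y_1)$. A section of $P$ is a map from a continuum to $Z$ that avoids $\{y_0\}\times[0,1]$, so it lands in $Y\times\{t\}$ for a single $t\in N$. Thus $P$ is a coproduct indexed by $N$, whose summand at $t$ contains the point $(y_1,t)$. It is therefore not quasi-compact, and this contradiction proves the claim.

If quasi-separated objects generated $\E$, some cover $\sh Y\to\sh{[0,1]}$ would factor through one of them. It would then be both constant and surjective.
\end{proof}

Deligne's theorem on the points of coherent toposes therefore does not apply to $\E$. Its conclusion nevertheless holds.

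\begin{proposition}
The topos $\E$ has enough points.
\end{proposition}
\begin{proof}
Let $M$ be a large continuum. The category of maps from $M$ to continua is cofiltered, as one sees by taking products and images. Call $M$ \emph{saturated} if every map from $M$ to a continuum $X$ lifts along every cover of $X$. In that case $\Hom(M,-)$ is a flat functor sending covers to surjections. It therefore defines a point of $\E$, with stalks $F_M=\operatorname{colim}_{M\to X}F(X)$ \cite[\S VII.5]{MM}.

We show that every continuum $Y$ is the image of a saturated large continuum. Consider first one lifting problem, given by a map $M\to X$ and a cover $Z\to X$. Embed $M$ over $X$ in a product $X\times[0,1]^I$ and project to finite sets of coordinates. This writes $M$ as a cofiltered limit of continua $M_j$ over $X$, with surjective transition maps. The subcontinua of $M_j\times_XZ$ that map onto $M_j$ form a nonempty compact space by~\ref{C:hyper}, so we can choose them compatibly in $j$. Their limit is a large continuum in $M\times_XZ$ that maps onto $M$, and on it the problem is solved.

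Up to isomorphism, the lifting problems for $M$ form a set. Transfinite iteration, using~\ref{C:limit} at limit stages, gives a surjection $M^+\to M$ after which all of them are solved. Start from $Y$, iterate $M\mapsto M^+$ along the successor cardinal $\lambda^+$, and take the limit. A map from this limit to a continuum is given by $\lambda$ real functions, each of which factors through an earlier stage by the Stone--Weierstrass theorem. The map itself therefore factors through an earlier stage, so the limit is saturated.

Now let $F'\subseteq F$ be a subsheaf with the same stalks at all these points, and let $\sigma\in F(X)$. Choose a generic cover $Y\to X$ and a surjection $M\to Y$ with $M$ saturated. Then $M\to Y$ factors through a map of continua $Z\to Y$ such that $\sigma|_Z\in F'(Z)$. This map is surjective, hence a cover, so $\sigma\in F'(X)$. Thus $F'=F$. Applying this to the image and to the diagonal of a morphism shows that the stalks jointly reflect isomorphisms.
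\end{proof}

\section{Fundamental groups}\label{sec:pi1}

\subsection{Locally constant sheaves}
Let $X$ be a continuum. By a \emph{sheaf on $X$} we mean an object of $\E_{/\sh X}$, or equivalently, by Theorem~\ref{thm:comparison}, a sheaf on $\Gen_{/X}$. It is locally constant precisely when it becomes constant on some cover of $X$. We write $H^1_\E(X,-)$ for the first cohomology of this topos.

\begin{proposition}\label{prop:generic-sc}
Every locally constant sheaf on a generic continuum $Y$ is constant.
\end{proposition}
\begin{proof}
Suppose that the sheaf becomes constant, with value $S$, on a cover $g\colon Z\to Y$. It is then determined by a descent datum. Since $\sh{Z\times_YZ}$ is the coproduct of its components, this datum is a function $c\colon Z\times_YZ\to\operatorname{Sym}(S)$ that is constant on components and satisfies $c(z,z')c(z',z'')=c(z,z'')$.

Choose $s\colon Y_\U\to Z$ with $g\circ s=\varepsilon_Y$, and put $r(y)=s(y_\U)$. This is a section of $g$, which need not be continuous. The map
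\[
(\varepsilon_Z,\,s\circ g_\U)\colon Z_\U\longrightarrow Z\times_YZ
\]
has connected image and sends $z_\U$ to $(z,r(g(z)))$. Hence $c(z,r(g(z)))$ does not depend on $z$. For $z$ and $z'$ above the same point $y$, we obtain $c(z,z')=c(z,r(y))\,c(z',r(y))^{-1}=1$.
\end{proof}

\begin{definition}
Let $\Pi(X)$ and $\Ord(X)^{\mathrm{gpd}}$ be the groupoids obtained from $\Gen_{/X}$ and $\Ord(X)$ by inverting all morphisms. Fix $x\in X$. We let $\pi_1^\E(X)$ be the automorphism group of $x\colon*\to X$ in $\Pi(X)$, and $G(X)$ that of $\{x\}$ in $\Ord(X)^{\mathrm{gpd}}$.
\end{definition}

Both groupoids are connected, so up to isomorphism the groups do not depend on $x$. Indeed, every object of $\Gen_{/X}$ receives a morphism from a point, and all points of $X$ lift to one generic cover. Likewise every object of $\Ord(X)$ has a morphism to $X$.

\begin{proposition}\label{prop:monodromy}
The locally constant sheaves on $X$ are the presheaves on $\Pi(X)$. In particular, $H^1_\E(X,\Lambda)\cong\Hom(\pi_1^\E(X),\Lambda)$ for every abelian group $\Lambda$.
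\end{proposition}
\begin{proof}
A locally constant sheaf is constant on every generic continuum over $X$ by Proposition~\ref{prop:generic-sc}. Constant sheaves are constant presheaves, so it sends every morphism of $\Gen_{/X}$ to a bijection. Conversely, a presheaf with this property restricts to a constant presheaf on $\Gen_{/W}$ for every $W\in\Gen_{/X}$. It is therefore a sheaf, and it is locally constant. The last assertion follows because $H^1$ classifies torsors.
\end{proof}

\begin{remark}
The definition of $\pi_1^\E(X)$ is parallel to the description of the Lascar group as the fundamental group of a category of models~\cite{CCY}. Here the morphisms need not be surjective, and the computation below comes from the non-surjective ones.
\end{remark}

\subsection{Comparison with order arcs}
Define $p\colon\Gen_{/X}\to\Ord(X)$ as follows. For an object $f\colon W\to X$ and a morphism $u\colon V\to W$ over $X$, put
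\[
p(W)=f(W),\qquad p(u)=f_*[u(V),W].
\]
Since $W$ is hereditarily indecomposable, $[u(V),W]$ is an order arc, and so is its image by Lemma~\ref{lem:orderarc}. For $v\colon V'\to V$, the uniqueness of order arcs in $W$ gives
\[
[uv(V'),W]=u_*[v(V'),V]\cup[u(V),W].
\]
Thus $p$ is a functor.

\begin{theorem}\label{thm:pi1}
For every continuum $X$, the homomorphism $\pi_1^\E(X)\to G(X)$ induced by $p$ is surjective. If $X$ is arc-like, it is an isomorphism.
\end{theorem}

The proof rests on two lemmas. The first lifts order arcs to generic continua, and the second compares different lifts.

\begin{lemma}\label{lem:realize}
Let $X$ be any continuum.
\begin{parts}
\item\label{re:arc} Every order arc in $X$ is of the form $p(u)$.
\item\label{re:pair} Every composable pair of order arcs is the image under $p$ of a composable pair of morphisms.
\item\label{re:zigzag} Any two objects of $\Gen_{/X}$ with the same image $A$ are joined by a zigzag of morphisms that $p$ sends to the identity of $A$.
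\end{parts}
\end{lemma}
\begin{proof}
\ref{re:arc} Let $\gamma$ be an order arc from $A$ to $B$, and let $f\colon W\to B$ be a generic cover. Call a subcontinuum $K\subseteq W$ \emph{good} if $K\to f(K)$ is a cover. Thus $W$ is good.

If $K$ is good, then every subcontinuum $A'\subseteq f(K)$ is the image of a good subcontinuum of $K$. To see this, take a generic cover $V\to A'$ and a surjection $V'\to V$ such that $V'\to f(K)$ lifts to $K$. The image of the lift is good, because the cover $V'\to A'$ factors through it. By descending induction, every finite subset of $\gamma$ is the image of a chain of subcontinua of $W$.

For $M\in\gamma$, let $E_M$ be the set of $K\in C(W)$ such that $f(K)=A$ and $K\subseteq L$ for some $L\in C(W)$ with $f(L)=M$. These sets are closed by~\ref{C:hyper}, and we have just seen that they have the finite intersection property. Choose $K$ in their intersection. The order arc $f_*[K,W]$ from $A$ to $B$ contains $\gamma$, so it equals $\gamma$. Any map $u$ from a generic continuum to $W$ with image $K$ now satisfies $p(u)=\gamma$.

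\ref{re:pair} Let $\gamma$ and $\delta$ be order arcs such that $\gamma$ ends at $B$ and $\delta$ starts at $B$. By~\ref{re:arc}, we have $\gamma\cup\delta=f_*[K,W]$ for some object $f\colon W\to X$ and some $K\in C(W)$. Choose $L\in[K,W]$ with $f(L)=B$, and a map $u_1\colon V_1\to W$ from a generic continuum with image $L$. By Lemma~\ref{lem:cook} applied to $V_1\to L$, there is a map $u_0\colon V_0\to V_1$ from a generic continuum such that $u_1u_0$ has image $K$. Then $p(u_1u_0)=\gamma\cup\delta$ and $p(V_1)=B$. Hence $p(u_0)=\gamma$ and $p(u_1)=\delta$.

\ref{re:zigzag} Fix a generic cover $V\to A$. If $W$ has image $A$, there are a generic continuum $W'$, a surjection $W'\to W$ and a morphism $W'\to V$ over $A$. All three objects have image $A$, and the only order arc from $A$ to $A$ is the identity. So every such $W$ is joined to $V$ in the required way.
\end{proof}

\begin{lemma}\label{lem:transport}
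Let $X$ be arc-like and let $f\colon W\to X$ and $f'\colon W'\to X$ be maps of continua. Let $\alpha$ be an order arc from $K$ to $W$ and let $\alpha'$ be an order arc from $K'$ to $W'$. If $f_*\alpha=f'_*\alpha'$, then $D(K,K')\subseteq D(W,W')$.
\end{lemma}
\begin{proof}
Put $\gamma=f_*\alpha$ and consider the compact space
\[
\Sigma=\{(L,L')\in\alpha\times\alpha' : f(L)=f'(L')\}.
\]
Each fibre of $\alpha\to\gamma$ is an order arc between its least and greatest elements, hence is connected. The same holds for $\alpha'$. So $\Sigma\to\gamma$ is a surjection of compact Hausdorff spaces with connected fibres and connected target, and $\Sigma$ is connected.

For $(L,L')\in\Sigma$, the common image of $L$ and $L'$ is arc-like, so $D(L,L')\subseteq W\times_XW'$ is defined. For a clopen subset $O$ of $W\times_XW'$, let $\Sigma_O$ be the set of $(L,L')\in\Sigma$ with $D(L,L')\subseteq O$. By the uniqueness in Proposition~\ref{prop:climb}, this inclusion holds if and only if there is $E\in C(O)$ with
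\[
\pr_1(E)\subseteq L,\qquad \pr_2(E)\subseteq L',\qquad f(\pr_1(E))=f(L).
\]
These are closed conditions on $(L,L',E)$, and $C(O)$ is compact. Hence $\Sigma_O$ is closed. Its complement is the set attached in the same way to the complement of $O$, so it is closed as well. Thus $\Sigma_O$ is empty or all of $\Sigma$.

It follows that every clopen set containing the component $D(W,W')$ also contains $D(K,K')$. We conclude by~\ref{C:clopen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi1}]
An element of $G(X)$ is a word in order arcs and their inverses. Lift each letter by Lemma~\ref{lem:realize}\,\ref{re:arc}. Then join consecutive lifts to each other, and the two ends to the base point, by Lemma~\ref{lem:realize}\,\ref{re:zigzag}. This proves surjectivity.

Suppose now that $X$ is arc-like. We show that $p\colon\Pi(X)\to\Ord(X)^{\mathrm{gpd}}$ is faithful by constructing a left inverse up to isomorphism.

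Let $W$ and $W'$ be objects of $\Gen_{/X}$. A point $(w,w')\in W\times_XW'$ is a pair of morphisms with a common source $*\to X$, so it defines a morphism $w'\circ w^{-1}\colon W\to W'$ in $\Pi(X)$. This morphism depends only on the component of $(w,w')$. Indeed, if a generic continuum maps onto that component, with projections $u$ and $u'$, then the morphism equals $u'\circ u^{-1}$. When $W$ and $W'$ have the same image, let
\[
\theta_{W,W'}\colon W\longrightarrow W'
\]
be the morphism attached to $D(W,W')$. These morphisms have two properties.
\begin{conditions}
\item\label{th:cocycle} If $W$, $W'$ and $W''$ have the same image $A$, then $\theta_{W',W''}\circ\theta_{W,W'}=\theta_{W,W''}$.
\item\label{th:natural} If $u\colon V\to W$ and $u'\colon V'\to W'$ in $\Gen_{/X}$ satisfy $p(u)=p(u')$, then $\theta_{W,W'}\circ u=u'\circ\theta_{V,V'}$.
\end{conditions}
For~\ref{th:cocycle}, apply Proposition~\ref{prop:climb} to $D(W,W')\to A$ and $W''\to A$. This gives a subcontinuum of $W\times_AW'\times_AW''$ mapping onto $A$. Its three projections lie in $D(W,W')$, $D(W',W'')$ and $D(W,W'')$, so all three morphisms can be computed from one triple of points, and the identity follows.

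For~\ref{th:natural}, the image of $D(V,V')$ under $u\times u'$ lies in $D(u(V),u'(V'))$, which lies in $D(W,W')$ by Lemma~\ref{lem:transport}. For any $(v,v')\in D(V,V')$ we therefore have
\[
\theta_{W,W'}\circ u=(u'v')\circ(uv)^{-1}\circ u=u'\circ v'\circ v^{-1}=u'\circ\theta_{V,V'}.
\]

For every subcontinuum $A\subseteq X$, choose an object $q(A)$ of $\Gen_{/X}$ with image $A$. For an order arc $\gamma$ from $A$ to $B$, choose $u\colon V\to W$ with $p(u)=\gamma$ and put
\[
q(\gamma)=\theta_{W,q(B)}\circ u\circ\theta_{q(A),V}.
\]
By~\ref{th:cocycle} and~\ref{th:natural}, this does not depend on $u$. By~\ref{th:cocycle} and Lemma~\ref{lem:realize}\,\ref{re:pair}, it respects composition. Hence $q$ extends to a functor $\Ord(X)^{\mathrm{gpd}}\to\Pi(X)$. By construction, the morphisms $\theta_{W,q(p(W))}$ form a natural isomorphism from the identity of $\Pi(X)$ to $q\circ p$. Thus $p$ is faithful.
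\end{proof}

\begin{remark}
The homomorphism is not injective for $X=S^1$. The squaring map $S^1\to S^1$ is a cover and defines a $\Z/2$-torsor in $\E$. Let $v\colon V\to S^1$ be a generic cover. There are a generic continuum $V'$, a surjection $u_1\colon V'\to V$ and a map $u_2\colon V'\to V$ with $vu_2=-vu_1$. Regard $V$ as an object over $X$ through $v^2$. Then $u_1$ and $u_2$ are parallel morphisms between objects with image $X$, so $p(u_1)=p(u_2)$. They differ in $\Pi(X)$, because they pull back the section $v$ of the torsor differently.
\end{remark}

\subsection{The interval and the pseudo-arc}
Kelley~\cite{kelley} characterized hereditary indecomposability of a metrizable continuum by the uniqueness of arcs in its hyperspace. The group $G(X)$ measures the failure of the corresponding uniqueness for order arcs.

\begin{lemma}\label{lem:free}
If $X$ is hereditarily indecomposable, then $G(X)$ is trivial. If $(A_t)_{t\in T}$ is a family of at least two pairwise incomparable subcontinua of $X$ with a common point, and $t_0\in T$, then $G(X)$ surjects onto the free group on $T\setminus\{t_0\}$.
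\end{lemma}
\begin{proof}
In the first case $\Ord(X)$ is a poset with a greatest element.

In the second case, let $e_t$ denote the generators of the free group, and put $e_{t_0}=1$. An order arc contains at most one of the $A_t$. Define $\chi(\gamma)=e_t$ if $A_t$ belongs to $\gamma$ and is not its least element, and $\chi(\gamma)=1$ if there is no such $t$. If one removes the least element from each order arc, composition becomes disjoint union. So $\chi$ is a functor from $\Ord(X)$ to the free group.

Take the common point $x$ as base point. No $A_t$ equals $\{x\}$, by incomparability. If $\gamma_t$ is an order arc from $\{x\}$ to $X$ through $A_t$, then $\chi(\gamma_{t_0}^{-1}\circ\gamma_t)=e_t$.
\end{proof}

\begin{theorem}\label{thm:consequences}
\leavevmode
\begin{parts}
\item\label{co:H1} If a continuum $X$ is not hereditarily indecomposable, then $\pi_1^\E(X)$ surjects onto $\Z$. In particular, $H^1_\E(X,\Lambda)\neq0$ for every nonzero abelian group $\Lambda$.
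\item\label{co:pseudo} An arc-like continuum with more than one point has trivial $\pi_1^\E$ if and only if it is the pseudo-arc.
\item\label{co:interval} A group is a quotient of $\pi_1^\E([0,1])$ if and only if it has cardinality at most $2^{\aleph_0}$.
\end{parts}
\end{theorem}
\begin{proof}
A continuum that is not hereditarily indecomposable has two incomparable subcontinua that meet. So~\ref{co:H1} follows from Lemma~\ref{lem:free}, Theorem~\ref{thm:pi1} and Proposition~\ref{prop:monodromy}. The same results show that an arc-like continuum has trivial $\pi_1^\E$ exactly when it is hereditarily indecomposable, and Bing's theorem gives~\ref{co:pseudo}.

For~\ref{co:interval}, we have $\pi_1^\E([0,1])\cong G([0,1])$. The intervals $[t,t+\frac12]$ for $0\leq t\leq\frac12$ are pairwise incomparable and contain $\frac12$. By Lemma~\ref{lem:free}, the group surjects onto a free group of rank $2^{\aleph_0}$. On the other hand, order arcs are closed subsets of the compact metrizable space $C([0,1])$. There are at most $2^{\aleph_0}$ of them, so the group has at most $2^{\aleph_0}$ elements.
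\end{proof}

\begin{remark}
The hyperspace $C([0,1])$ is the triangle $\{(a,b):0\leq a\leq b\leq1\}$. Its order arcs are the paths along which $a$ does not increase and $b$ does not decrease, taken up to reparametrization. Thus $\pi_1^\E([0,1])$ is the group of loops in this triangle made of finitely many such paths and their reverses, modulo subdivision and cancellation of backtracking. Like the fundamental group of any arc-like continuum, it does not depend on the cardinal $\lambda$.
\end{remark}

\end{document}
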